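\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Nearly Tight Bit Complexity of Nonsmooth Convex Aggregative Optimization with Fixed Network and Coupling Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies distributed aggregative optimization with coupled affine inequality constraints and local set constraints. The local data are only Lipschitz, the aggregate may be nonlinear, and only the total cost is convex. For fixed numbers of agents, aggregate coordinates and coupled constraints, we determine up to polylogarithmic factors how many bits the agents must exchange. Let the total cost be $1$-Lipschitz and $\nu$-strongly convex ($\nu\ge0$) in $d$ variables, let the local sets lie in unit balls, and let the sizes and Lipschitz constants of the local data be polynomial in $1/\eps$. A randomized algorithm with unrestricted local computation reaches accuracy $\eps$ in cost and feasibility with $\tO(\min\{d,1/\eps,1/\sqrt{\nu\eps}\})$ bits, without any rank or Slater condition. This is the square root of the bound given by cutting-plane and subgradient methods. Conversely, for $\nu$ below a constant, every randomized protocol needs $\Omega(\min\{d,1/\eps,1/\sqrt{\nu\eps}\})$ bits, already with two agents and a two-dimensional aggregate.
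\end{abstract}

\section{Introduction}
In distributed aggregative optimization, introduced by Li \emph{et al.} \cite{li}, a network minimizes a sum of local costs. Each cost depends on a private decision and on a common aggregate of all decisions. Two features make the model attractive. First, the aggregate has a small dimension, so messages can be short even when the decisions are long. Second, convexity is required of the total cost only, which leaves room for nonlinear aggregates and nonconvex local costs. Quantized \cite{chen}, projection-free \cite{wang} and accelerated \cite{liu} algorithms have since been developed for smooth data.

Shared resources add coupled inequality constraints to the model. Huang and Hu \cite{huang} treated them by operator splitting for a linear aggregate. Du and Meng \cite{du}, whose formulation we follow, obtained linear convergence for a nonlinear aggregate. They assumed smooth data, a strongly convex total cost and local constraint matrices of full row rank, and they proposed set constraints as a further direction. In the centralized setting, Xu \cite{xu} showed that a few constraints are cheap if their multipliers are found by cutting planes.

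Peak charges, absolute deviations and worst-case loads make costs and aggregates nonsmooth. If only the total cost is convex, the available methods are then the generic ones \cite{ny}. Even when subgradients are cheap to obtain, the subgradient method takes order $1/\eps^2$ exchanges, or $1/(\nu\eps)$ under $\nu$-strong convexity, and a cutting-plane method sends about $d^2$ numbers. The smaller counts $1/\eps$ and $1/\sqrt{\nu\eps}$ are known for the rounds of consensus optimization \cite{arjevani,scaman,lan}. However, those algorithms need convex local functions and send a full decision vector in every round, and the accompanying lower bounds restrict the form of the iterates. Bit complexity for arbitrary protocols has been studied for sums of convex functions, regression and linear programs \cite{tl,vww,ghadiri}, where again each party holds a convex part of the problem.

It is therefore natural to ask how much communication the two defining features of the model save when smoothness is absent. This article answers the question for fixed network and coupling sizes. Under the Lipschitz normalization of Assumption \ref{ass:f}, and with
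\begin{equation}\label{psi}
\Psi:=\min\{d,\ 1/\eps,\ 1/\sqrt{\nu\eps}\},
\end{equation}
the contributions are as follows.
\begin{itemize}
\item[i)] We give a randomized algorithm that uses $\Psi$ bits times a polynomial factor. The factor depends on the numbers of agents, aggregate coordinates and constraints, and on the logarithms of $1/\eps$ and of the local constants. Convex local sets and arbitrary constraint matrices are allowed. Local computation is unrestricted, as is usual in communication complexity.
\item[ii)] We prove that $\Omega(\Psi)$ bits are necessary for every randomized protocol, already for two agents, a two-dimensional aggregate, local constants of order $1/\eps$ and $\nu\le1/20$. In particular, strong convexity without smoothness does not permit a dimension-free linear rate.
\end{itemize}
The main obstacle in i) is that a subgradient inequality constrains only a sum over agents, so no agent can draw a conclusion from it alone. We show by the Borsuk--Ulam theorem that a corner of high rank always yields two valid inequalities that nearly agree outside one agent. The square of their difference then tells the agents how to reweight their own candidate decisions.

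Section \ref{sec2} states the problem and the communication model. Section \ref{sec3} gives the algorithm and its analysis, and Section \ref{sec4} gives the example behind the lower bound. Section \ref{sec5} concludes.

\emph{Notations:} We write $[k]=\{1,\ldots,k\}$ and $[a]_+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, $\col$ stacks vectors, and $P_U$ is the orthogonal projection onto $U$. For a vector $x$ with one block per agent, $x_i$ is the block of agent $i$ and $x_{-i}$ consists of the others. A block is identified with its extension by zeros. Let $\cB(a):=\{x:\|x_i\|\le a\text{ for all }i\}$. If $\nu=0$, the last term in (\ref{psi}) is omitted.

\section{PROBLEM FORMULATION}\label{sec2}
A network of $N$ agents has to solve
\begin{equation}\label{prob}
\begin{aligned}
\min_{x\in X}\ & f(x):=\sum_{i=1}^N f_i(x_i,\phi(x))\\
\text{s.t. }& Ax:=\sum_{i=1}^NA_ix_i\le b:=\sum_{i=1}^Nb_i,
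\end{aligned}
\end{equation}
where $X=\prod_iX_i$, $X_i\subset\R^{d_i}$, $d=\sum_id_i$, $A_i\in\R^{m\times d_i}$, and
\[
\phi(x):=\frac1N\sum_{i=1}^Nh_i(x_i)\in\R^n .
\]
Only agent $i$ knows $f_i,h_i,X_i,A_i$ and $b_i$. The optimal value is $f^*$, and the Lagrangian is $\cL(x,\lambda):=f(x)+\lambda^\T(Ax-b)$.

\begin{ass}\label{ass:f}
For some $\nu\in[0,1]$ and $L\ge1$:
\begin{itemize}
\item[i)] Each $X_i$ is a closed convex subset of the unit ball, and (\ref{prob}) is feasible.
\item[ii)] On $\cB(7)$, $f$ is $1$-Lipschitz and $f-\frac\nu2\|\cdot\|^2$ is convex.
\item[iii)] The maps $h_i(x_i)$ and $f_i(x_i,z)$ are $L$-Lipschitz for $\|x_i\|\le7$ and $z\in\R^n$. Moreover, $|f_i(0,0)|$, $\|h_i(0)\|$, $\|A_i\|$ and $\|b_i\|$ are at most $L$.
\end{itemize}
\end{ass}

\begin{rem}
As in \cite{li,du}, the functions $f_i$ may be nonconvex. Here nothing needs to be differentiable either. The unit constants are a normalization, and the radius $7$ leaves room to evaluate $f$ outside $X$. For sets of radius $R$ and a $G$-Lipschitz cost, rescaling turns $\Psi$ into $\min\{d,GR/\eps,G/\sqrt{\nu\eps}\}$.
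\end{rem}

\begin{ass}\label{ass:net}
The agents send bit strings over a connected undirected graph. The graph, the dimensions, $\nu$, $L$ and the accuracy $\eps\in(0,1/3]$ are common knowledge. Each agent may toss coins and perform any computation on its own data and the messages it has received.
\end{ass}

An \emph{$\eps$-solution} is a point $x\in X$ with $f(x)\le f^*+\eps$ and $Ax\le b+\eps\mathbf 1$. A protocol \emph{solves} (\ref{prob}) if each agent outputs a block and, with probability at least $2/3$, the blocks form an $\eps$-solution. Its cost is the worst-case total number of bits sent.

Throughout, $\tO(\cdot)$ hides a fixed polynomial in $N,n,m$ and $\ln(L/\eps)$. Broadcasting along a spanning tree costs a factor $N-1$, so all messages may be taken to be public. When we say that the agents hold a vector, each knows its own block. At such a vector, $f$ can be evaluated to $\tO(1)$ digits with $\tO(1)$ bits: the agents broadcast rounded values of $h_i(x_i)$, and then of $f_i$.

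We use three known facts.
\begin{lem}\label{lem:known}\
\begin{itemize}
\item[i)] (Borsuk--Ulam \cite{matousek}) A continuous map from the unit sphere of a norm on $\R^{k+1}$ to $\R^k$ takes equal values at some pair of antipodal points.
\item[ii)] (Gr\"unbaum \cite{grunbaum}) A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side.
\item[iii)] (Unique disjointness \cite{ks,razborov}) Two parties hold $S_1,S_2\subset[k]$ with $|S_1\cap S_2|\le1$. Deciding whether the sets meet, with error at most $1/3$, takes $\Omega(k)$ bits, even with public coins.
\end{itemize}
\end{lem}

\section{MAIN RESULTS}\label{sec3}
We first treat an unconstrained \emph{core problem}, to which (\ref{prob}) is reduced in the proof of Theorem \ref{thm:up}. In the core problem, $F(x)=\sum_if_i(x_i,\phi(x))$ is convex and $\frac12$-Lipschitz on $\cB(3)$, and Assumption \ref{ass:f}-iii) holds with radius $3$. The aim is a point of $\cB(2)$ whose value is at most $\min_{\cB(1)}F+6\eps$.

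Each agent starts by listing finitely many candidate decisions.
\begin{lem}\label{lem:cand}
There is a public number $M$ with $\ln M=\tO(1)$ for which the following holds. Without communication, each agent can choose a set $C_i$ of at most $M$ points of its unit ball such that $\min_{\prod_iC_i}F\le\min_{\cB(1)}F+\eps$.
\end{lem}
\begin{proof}See Appendix \ref{app:cand}.\end{proof}

Restricting $x_i$ to a subspace of dimension $\min\{d_i,M\}$ that contains $C_i$, we may assume $\ln d=\tO(1)$ in the core problem.

Fix a public level $\ell$. A tuple $c\in\prod_iC_i$ is \emph{good} if $F(c)\le\ell$. A \emph{cut} is an affine function $\psi\le F-\ell$ on $\cB(2)$ whose slope $\zeta$ is held by the agents and has $\|\zeta\|\le1$. The chain rule is unavailable for Lipschitz data, but cuts are still cheap.

\begin{lem}\label{lem:cut}
Let the agents hold $x\in\cB(2)$, and let $\varpi\in(0,1)$ satisfy $\ln(1/\varpi)=\tO(1)$. With $\tO(1)$ bits and failure probability at most $\varpi$, they can find a cut whose value $\psi(x)$ is public and at least $F(x)-\ell-\eps/8$.
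\end{lem}
\begin{proof}See Appendix \ref{app:cut}.\end{proof}

This is the only randomized step. Until the proof of Theorem \ref{thm:up} we assume that it never fails.

The next lemma is the center-of-gravity method with an accuracy certificate in the sense of \cite{nor}.
\begin{lem}\label{lem:cog}
Let $Z\subset\R^k$ be a convex body and $\gamma>0$. Suppose that each query $z_t\in Z$ returns an affine function $a_t$ that varies by at most $H$ on $Z$. Then $O(k\ln(2+H/\gamma))$ adaptive queries produce a convex combination $\bar a$ of the $a_t$ with
$\min_Z\bar a\ge\min_ta_t(z_t)-\gamma$.
\end{lem}
\begin{proof}See Appendix \ref{app:cog}.\end{proof}

The algorithm uses the parameters
\begin{equation}\label{par}
\begin{gathered}
r=2n+1,\quad K=16Nr,\quad J=\lceil\log_2(2N/\eps)\rceil,\\
\Lambda=N(\ln M+2\ln(1/\eps)+3),\\
B=\sqrt{3\min\{1/\eps,\Lambda(d+1)\}},\quad \eta=\eps B,\\
\tau=\frac1{8K^2},\quad T=\frac{64N}{\tau^2},\quad \Delta=\frac{\tau^2}{128NB},\\
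\rho=\frac{\Delta}{JK^2},\quad \theta=\frac\rho K,\quad \delta=4K\rho .
\end{gathered}
\end{equation}
Note that $\eps\le\eta\le1$, $2\theta B\le1$, $\theta/(2\delta)=\tau$, and
\begin{equation}\label{theta}
\theta^{-2}=\tO(\min\{d,1/\eps\}).
\end{equation}

Agent $i$ keeps a score $Q_i(c)$ for each surviving candidate $c\in C_i$. Put $\tilde c=\col\{1,c\}$ and $S_i(w)=\eta^2I+\sum_cw(c)\tilde c\tilde c^\T$. The \emph{weights} $w_i$ are the probability vector on $C_i$ that attains
\begin{equation}\label{V}
V_i:=\min_w\ \sum_cw(c)\big(Q_i(c)+\ln w(c)\big)-\frac{\ln\det S_i(w)}{d+1}.
\end{equation}
This is the multiplicative weights rule \cite{ahk} with an added log-determinant. As in the volumetric method \cite{vaidya}, that term controls the \emph{leverages} $\omega_i(c):=\tilde c^\T S_i(w_i)^{-1}\tilde c$. Expectation under $w_i$ is written $\E_i$.

A \emph{test} is a family of functions $\chi_i:C_i\to[-B,B]$, with $\chi_i$ known to agent $i$, such that
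\begin{equation}\label{test}
\sum_i\E_i\chi_i^2\le2,\qquad \sum_i\big(\E_i\chi_i-\chi_i(c_i)\big)\ge\theta
\end{equation}
for every good tuple $c$ of surviving candidates.

\begin{alg}[Distributed reweighting at level $\ell$]\label{alg:main}
Start from the sets of Lemma \ref{lem:cand} with $Q_i=0$. Repeat the following $\lfloor8\Lambda/\theta^2\rfloor+1$ times, and then report failure.
\begin{enumerate}
\item While some $c\in C_i$ has $\omega_i(c)>\Lambda(d+1)$, agent $i$ deletes it and recomputes $w_i$.
\item Run Algorithm \ref{alg:test} below. It either returns a test $\chi$ or ends the whole run successfully.
\item Agent $i$ adds $\frac\theta4\chi_i$ to $Q_i$.
\end{enumerate}
\end{alg}
Since $\E_i\omega_i\le d+1$, step 1 never empties $C_i$.

It remains to find a test for fixed weights. Let $\cH_i$ be the space of functions on $C_i$ with mean zero, with inner product $\E_i[u_iu_i']$, and let $\cH=\bigoplus_i\cH_i$. With $\bar x_i=\E_ic$, define for $u\in\cH$
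\[
x_i(u):=\bar x_i+\E_i[u_i(c)c],\qquad \varphi(u):=F(x(u))-\ell .
\]
If $\|u\|\le1$, then $x(u)\in\cB(2)$. The \emph{gradient} of a cut with slope $\zeta$ is the element $g\in\cH$ given by $g_i(c)=\zeta_i^\T(c-\bar x_i)$. It has $\|g\|\le1$. Writing $\psi[u]:=\psi(x(u))$ and $g(c):=\sum_ig_i(c_i)$, we have
\begin{equation}\label{aff}
\psi[u]=\psi[0]+\langle g,u\rangle,\qquad \psi(c)=\psi[0]+g(c).
\end{equation}

\begin{lem}\label{lem:min}
Let the agents hold $v\in\cH$ with $\|v\|+\rho\le1$. Let $U=\bigoplus_iU_i$, where agent $i$ knows the subspace $U_i\subset\cH_i$ and the dimensions are public and $\tO(1)$. With $\tO(1)$ bits the agents can find $q$ with $\|q-v\|\le\rho$, and then either certify $\varphi(q)\le4\eps$ or obtain a cut with gradient $g$, public value $\psi[v]$, and
\begin{equation}\label{cert}
\psi[v]\ge\rho\|P_Ug\|+\tfrac12\varphi(q),\qquad \varphi(q)\ge2\eps .
\end{equation}
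\end{lem}
\begin{proof}See Appendix \ref{app:cog}.\end{proof}

Whenever the first alternative occurs, the run of Algorithm \ref{alg:main} \emph{ends successfully} with output $x(q)$.

\begin{alg}[$\mathrm{Probe}(v,\sigma)$, where $\sigma\ge\eta$ is an integer power of two]\label{alg:probe}
Set $U=\{0\}$ and repeat:
\begin{enumerate}
\item Obtain $q,\psi,g$ from Lemma \ref{lem:min}.
\item Each agent $j$ announces the least power of two that is at least $\max\{\sigma,\sqrt N\|g_j\|\}$. Let $s$ be the largest announcement, made by agent $i$.
\item If $\psi[v]\ge\theta s$, return \emph{deep} with $\hat g=g/s$.
\item Otherwise, if $s=\sigma$, return \emph{low} with $q$.
\item Otherwise, store $(q,\psi,s)$ under agent $i$ and enlarge $U_i$ by $g_i$. If $r+1$ triples are now stored under $i$, return them as a \emph{corner} at $v$.
\end{enumerate}
\end{alg}

\begin{alg}[Finding a test]\label{alg:test}\
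\begin{enumerate}
\item Run $\mathrm{Probe}(0,\sigma_0)$, where $\sigma_0$ is the power of two in $[\eta,2\eta)$. If it is deep, return $\chi=\hat g$.
\item Given a corner stored under agent $i$, number its triples $(q^k,\psi^k,s_k)$, $k=0,\ldots,r$, so that $s_0$ is smallest. Let $g^k$ be the gradient of $\psi^k$, and put $p^k=g^k_i/s_k\in\cH_i$.
\item For $k=1,\ldots,r$, set $y=0$ and perform the following for $l=1,\ldots,T$.
\begin{enumerate}
\item Run $\mathrm{Probe}(q^0\pm\delta(p^k+y),4s_0)$ for both signs. If a corner is returned, go to step 2 with it. If both probes are low, go to the next $k$.
\item Otherwise let $\hat g^{l,\pm}$ be the returned vectors, with $0$ for a low probe. Each agent $j\ne i$ replaces $y_j$ by the projection of $y_j-\frac\tau8(\hat g^{l,+}_j-\hat g^{l,-}_j)$ onto the ball of radius $2\sqrt N$.
\end{enumerate}
If all $T$ passes are completed, let $\bar g^\pm=\frac1T\sum_l\hat g^{l,\pm}$, $\mu=(\bar g^++\bar g^-)/2$ and $e=(\bar g^+-\bar g^-)/2$, and return
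\begin{equation}\label{quad}
\chi_i=\mu_i+\frac{e_i^2}{2NB},\qquad \chi_j=\mu_j-\frac{e_j^2}{B}\quad(j\ne i).
\end{equation}
\end{enumerate}
\end{alg}

\begin{rem}
Reweighting by subgradients alone is mirror descent, whose guarantee is of order $1/\eps^2$ steps. The improvement comes from the quadratic terms in (\ref{quad}), which use the fact that one and the same tuple satisfies two cuts. No element of $\cH$ is ever transmitted.
\end{rem}

The following lemma is the central step.
\begin{lem}\label{lem:test}
Algorithm \ref{alg:test} uses $\tO(1)$ bits, and it either ends the run successfully or returns a test. In particular, its first probe is never low, and its loop over $k$ is never exhausted.
\end{lem}
\begin{proof}See Appendix \ref{app:test}.\end{proof}

\begin{lem}\label{lem:core}
If a good tuple exists, Algorithm \ref{alg:main} ends successfully. Consequently, the core problem can be solved with $\tO(\min\{d,1/\eps\})$ bits.
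\end{lem}
\begin{proof}See Appendix \ref{app:core}.\end{proof}

We can now state the upper bound.
\begin{thm}\label{thm:up}
Under Assumptions \ref{ass:f} and \ref{ass:net}, a randomized protocol solves (\ref{prob}) with at most
\[
\mathrm{poly}\big(N,n,m,\ln(L/\eps)\big)\cdot\min\Big\{d,\ \frac1\eps,\ \frac1{\sqrt{\nu\eps}}\Big\}
\]
bits, where the polynomial is universal.
\end{thm}
\begin{proof}
Put $\eps'=\eps/4$, $\Gamma=3\sqrt N/\eps$ and $Z=\{\lambda\ge0:\|\lambda\|_1\le\Gamma\}$.

We first minimize $\cL(\cdot,\lambda)$ over $X$ to accuracy $\eps'$ for a public $\lambda\in Z$. Let $x^\lambda$ be a minimizer, and define
\[
\beta_i(x_i)=\min_{x'_i\in X_i}\big\{\lambda^\T(A_ix'_i-b_i)+\|x_i-x'_i\|\big\}.
\]
Each $\beta_i$ is convex and $1$-Lipschitz. Hence $F_\lambda:=f+\sum_i\beta_i$ is aggregative, convex and $2\sqrt N$-Lipschitz on $\cB(7)$. Clearly $F_\lambda(x^\lambda)\le\cL(x^\lambda,\lambda)$. Since $f$ is $1$-Lipschitz, the minimizers $x_i'$ above turn any $x\in\cB(7)$ into a point $x'\in X$ with $\cL(x',\lambda)\le F_\lambda(x)$.

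Suppose the agents hold $x^0\in X$ with $x^\lambda-x^0\in\cB(R)$. Initially this is true for any $x^0\in X$ with $R=2$. Let $\gamma=\max\{\nu R^2/8,\eps'\}$, and apply Lemma \ref{lem:core} to
\[
F(x)=F_\lambda(x^0+Rx)/(4\sqrt NR)
\]
with accuracy parameter $\gamma/(24\sqrt NR)$. This gives $x'\in X$ with $\cL(x',\lambda)\le\cL(x^\lambda,\lambda)+\gamma$. If $\gamma=\eps'$, stop. Otherwise strong convexity gives $\|x'-x^\lambda\|\le R/2$, and we repeat from $x'$ with radius $R/2$.

The radius stays above $\sqrt{\eps'}$. So there are $\tO(1)$ repetitions, the accuracy parameter is below $1/3$, and the local constants of $F$ are polynomial in $N,L$ and $1/\eps$. Moreover,
\[
R/\gamma\le\min\{2/\eps',\sqrt{8/(\nu\eps')}\}.
\]
Thus one Lagrangian minimization costs $\tO(\Psi)$ bits.

Next, apply Lemma \ref{lem:cog} on $Z$ with tolerance $\eps'$. At a query $\lambda_t$, the agents compute $x^t\in X$ as above, so that $\cL(x^t,\lambda_t)\le f^*+\eps'$ by weak duality. They publish an affine function $a_t$ that is within $\eps'$ of $-\cL(x^t,\cdot)$ on $Z$. After $\tO(1)$ queries there are public convex weights $\pi_t$ with $\min_Z\sum_t\pi_ta_t\ge-f^*-3\eps'$. By convexity, $\hat x=\sum_t\pi_tx^t\in X$ satisfies
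\[
f(\hat x)+\Gamma\max_{k\in[m]}[(A\hat x-b)_k]_+=\max_{\lambda\in Z}\cL(\hat x,\lambda)\le f^*+\eps .
\]
Since $f(\hat x)\ge f^*-2\sqrt N$, each constraint is violated by at most $(2\sqrt N+\eps)/\Gamma\le\eps$. So $\hat x$ is an $\eps$-solution.

Finally, the number of calls to Lemma \ref{lem:cut} has a bound $\tO(1/\eps)$ that does not depend on $\varpi$. Take $1/\varpi$ to be three times this bound, and abort if the bit budget is exceeded. With probability at least $2/3$ no call fails, which proves the theorem.
\end{proof}

\begin{rem}
The constraints enter the bound only through $m$ and $\ln L$. By rescaling them, any smaller feasibility tolerance is obtained at a polylogarithmic price. The theorem concerns communication only: the polynomial has a large degree, and the agents solve nonconvex problems and maintain lists that are exponential in $n$. No practical efficiency is claimed.
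\end{rem}

\section{A HARD EXAMPLE}\label{sec4}
We now show that the factor $\Psi$ cannot be reduced. Here no agent has to learn the decision of another, and $f$ can be evaluated with logarithmically many bits. The difficulty therefore has to come from the search itself.

\begin{thm}\label{thm:low}
There are absolute constants $c_0,\Psi_0>0$ with the following property. Let $N,n\ge2$, $d_1\ge d/2$, $\nu\le1/(14\sqrt N)$, $L\ge N/\eps$ and $\Psi\ge\Psi_0$. Under Assumption \ref{ass:net}, every protocol that solves all instances satisfying Assumption \ref{ass:f} costs at least $c_0\Psi$ bits.
\end{thm}
\begin{proof}
Let $k=\lfloor\Psi/5\rfloor$, and let $S_1,S_2\subset[k]$ satisfy $|S_1\cap S_2|\le1$. Denote the first $k$ coordinates of $x_1$ by $\xi_1,\ldots,\xi_k$ and their mean by $\bar\xi$. Define
\[
\gamma_j(x_1)=\Big[\xi_j-\max_{l\ne j}\xi_l\Big]_+ .
\]
These functions are $\sqrt2$-Lipschitz, and at most one of them is nonzero at any point. Using two aggregate coordinates, set
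\begin{align*}
h_1(x_1)&=N\sum_{j\in S_1}\gamma_j(x_1)\col\{1,j\},\\
f_1(x_1,z)&=\tfrac12\Big(\max_{j}\xi_j-\bar\xi\Big)+\tfrac\nu2\|x_1\|^2,\\
f_2(x_2,z)&=-\tfrac12\max_{j\in S_2}\big[z_1-|z_2-jz_1|\big]_++\tfrac\nu2\|x_2\|^2,
\end{align*}
where an empty maximum is zero. Let $h_i=0$ for $i\ge2$ and $f_i=\frac\nu2\|x_i\|^2$ for $i\ge3$. Each $X_i$ is the unit ball, and $A_i=0$, $b_i=0$. All local data vanish at the origin and have Lipschitz constants at most $2Nk\le L$.

At $z=\gamma\col\{1,l\}$ with $\gamma\ge0$ and $l\in[k]$, the bracket in $f_2$ equals $\gamma$ if $j=l$ and zero otherwise. So the first term of $f_2(x_2,\phi(x))$ is $-\frac12\sum_{j\in S_1\cap S_2}\gamma_j(x_1)$. Since $\max_l\xi_l-\gamma_j=\max_{l\ne j}\xi_l$,
\begin{equation}\label{hard}
f(x)=\tfrac12\Big(\max_{l\notin S_1\cap S_2}\xi_l-\bar\xi\Big)+\tfrac\nu2\|x\|^2 .
\end{equation}
This function is $\nu$-strongly convex, and its Lipschitz constant on $\cB(7)$ is at most $\frac12+7\sqrt N\nu\le1$. Hence Assumption \ref{ass:f} holds.

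Suppose $S_1\cap S_2=\{j\}$. Setting $\xi_j=\min\{1,1/(2\nu k)\}$ and all other coordinates to zero shows
\[
f^*\le-\min\Big\{\frac1{4k},\frac1{8\nu k^2}\Big\}<-\eps .
\]
Every $\eps$-solution then has $f(x)<0$. By (\ref{hard}), $\xi_j$ is strictly the largest of $\xi_1,\ldots,\xi_k$.

Two parties holding $S_1$ and $S_2$ can simulate the protocol, the first playing agent $1$ and the second all the others. The first party then announces an index maximizing $\xi_l$, and both say whether it lies in their set. This decides unique disjointness with error at most $1/3$ and $O(\ln k)$ extra bits. Lemma \ref{lem:known}-iii) completes the proof.
\end{proof}

\begin{rem}
For fixed $N,n\ge2$ and $m$, and $L\ge N/\eps$ polynomial in $1/\eps$, Theorems \ref{thm:up} and \ref{thm:low} match up to a power of $\ln(1/\eps)$.

The large value of $L$ can be traded for $n=O(\ln k)$. Choose unit vectors $a^1,\ldots,a^k\in\R^n$ with pairwise inner products at most $1/2$. Replace $\col\{1,j\}$ by $a^j$, and replace the bracket in $f_2$ by $[2z^\T a^j-\|z\|]_+$. Then (\ref{hard}) is unchanged, and for two agents $L=3$ suffices.
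\end{rem}

\section{CONCLUSION}\label{sec5}
We have considered aggregative optimization with coupled inequality constraints and set constraints, assuming only Lipschitz data and a convex total cost. For fixed network and coupling sizes, polynomially bounded local constants and unrestricted local computation, its bit complexity is $\min\{d,1/\eps,1/\sqrt{\nu\eps}\}$ up to polylogarithmic factors, in the parameter range of Theorem \ref{thm:low}. The optimal dependence on the number of agents remains open, as does the possibility of attaining the bound with efficient local computation.

\appendices
\section{Proof of Lemma \ref{lem:cand}}\label{app:cand}
On the unit ball, $\|h_i\|\le2L$. Cover the ball of radius $2L$ in $\R^n$ by a grid of closed cubes of diameter $a=\eps/(3NL)$, and let $M$ be the squared number of cubes. Then $\ln M=O(n\ln(nNL/\eps))$.

For each cube $W$ and each cube center $z$, agent $i$ puts into $C_i$ one minimizer of $f_i(\cdot,z)$ over the compact set $\{x_i:\|x_i\|\le1,\ h_i(x_i)\in W\}$, if this set is nonempty.

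Let $x\in\cB(1)$. Choose a center $z$ within $a$ of $\phi(x)$. Let $c_i$ be the candidate associated with $z$ and with a cube containing $h_i(x_i)$. Then $\|\phi(c)-\phi(x)\|\le a$, so
\begin{align*}
f_i(c_i,\phi(c))&\le f_i(c_i,z)+2La\le f_i(x_i,z)+2La\\
&\le f_i(x_i,\phi(x))+3La .
\end{align*}
Summing over $i$ gives $F(c)\le F(x)+\eps$.

\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}
We use finite differences at a random nearby point, as in \cite{lsv}. The Borsuk--Ulam theorem lets each agent compute all but $n$ of its differences alone.

Put $\gamma=\eps/8$, $a=\gamma/(4\sqrt d)$ and $t=a\varpi\gamma/(8\sqrt Nd^2)$. Draw $\hat x$ uniformly from $x+[-a,a]^d$, and define
\[
D(\xi)=F(\hat x+\xi)+F(\hat x-\xi)-2F(\hat x).
\]
For $\|\xi\|\le t$, this function is convex, even and nonnegative.

Let $\mathbf e_k$ be a coordinate vector. The integral of $D(t\mathbf e_k)$ over the $k$th coordinate of $\hat x$ telescopes to two integrals over intervals of length $t$. Their integrands are increments of size at most $t/2$. Hence the mean of $D(t\mathbf e_k)$ is at most $t^2/(2a)$. With probability at least $1-\varpi$, therefore, $D(t\mathbf e_k)\le dt^2/(2a\varpi)$ for all $k$. By convexity, the same bound then holds for every $\xi$ of length $t/\sqrt d$.

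Let $\zeta^\circ$ be a subgradient of $F$ at $\hat x$, so that $\|\zeta^\circ\|\le1/2$. The two subgradient inequalities at $\hat x\pm\xi$ give, for every such $\xi$,
\begin{equation}\label{fd}
\frac{|F(\hat x+\xi)-F(\hat x-\xi)-2\xi^\T\zeta^\circ|}{2\|\xi\|}\le\frac{D(\xi)}{2\|\xi\|}\le\frac{\gamma}{32\sqrt{Nd}} .
\end{equation}

Agent $i$ builds an orthogonal basis of its block from vectors of length $t/\sqrt d$. As long as the orthogonal complement of the chosen vectors has dimension above $n$, Lemma \ref{lem:known}-i) supplies a next vector $\xi$ with $h_i(\hat x_i+\xi)=h_i(\hat x_i-\xi)$. The points $\hat x\pm\xi$ then have the same aggregate $z$, and
\[
F(\hat x+\xi)-F(\hat x-\xi)=f_i(\hat x_i+\xi,z)-f_i(\hat x_i-\xi,z).
\]
After one broadcast of the rounded values $h_j(\hat x_j)$, agent $i$ computes all these differences locally. The at most $n$ remaining basis vectors of each agent need at most $2Nn$ evaluations of $F$ in total.

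With $\tO(1)$ digits, rounding at most doubles the error in (\ref{fd}). The agents thus hold $\zeta$ with $\|\zeta-\zeta^\circ\|\le\gamma/(16\sqrt N)$, and in particular $\|\zeta\|\le1$. Since $\|\hat x-x\|\le\gamma/4$ and $\cB(2)$ has diameter $4\sqrt N$,
\[
F(x')\ge F(x)+\zeta^\T(x'-x)-\gamma/2\quad\text{for all }x'\in\cB(2).
\]
Let $\tilde F$ be a public estimate of $F(x)$ with error at most $\gamma/4$. Then $\psi(x')=\tilde F-\ell-\frac34\gamma+\zeta^\T(x'-x)$ is the required cut.

\section{Proofs of Lemmas \ref{lem:cog} and \ref{lem:min}}\label{app:cog}
For Lemma \ref{lem:cog}, we may assume $H\ge\gamma$. Let $z_t$ be the centroid of $\{z\in Z:a_l(z)\le a_l(z_l)\text{ for all }l<t\}$. If some $a_t$ is constant, it serves as $\bar a$. Otherwise, by Lemma \ref{lem:known}-ii), the stated number of queries reduces the relative volume of this set below $(\gamma/H)^k$.

For any $z\in Z$, the set $z+\frac\gamma H(Z-z)$ then contains a point $z'$ with $a_t(z')>a_t(z_t)$ for some $t$. It follows that $a_t(z)\ge a_t(z_t)-\gamma$. Hence $\min_Z\max_ta_t\ge\min_ta_t(z_t)-\gamma$, and the minimax theorem gives $\bar a$.

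For Lemma \ref{lem:min}, each agent fixes an orthonormal basis of $U_i$, so that points of $U$ have public coordinates. Apply Lemma \ref{lem:cog} with tolerance $\eps/8$ to the ball $Z$ of radius $\rho$ in $U$. If $U=\{0\}$, one query suffices.

At a query $u_t$, obtain a cut $\psi_t$ at $x(v+u_t)$ from Lemma \ref{lem:cut}. Broadcasting the rounded $U$-coordinates of its gradient yields a public affine function $a_t$ within $\eps/8$ of $\psi_t[v+\cdot\,]$ on $Z$.

Let $\psi$ be the combination of the $\psi_t$ with the weights of $\bar a$, and let $q=v+u_t$ for an index minimizing $a_t(u_t)$. Adding the four errors of size $\eps/8$ gives
\[
\psi[v]-\rho\|P_Ug\|=\min_{u\in Z}\psi[v+u]\ge\varphi(q)-\eps/2 .
\]
Lower $\psi$ by a constant in $[0,\eps/4]$ so that $\psi[v]$ equals the public number $\bar a(0)-\eps/8$. Finally, evaluate $\varphi(q)$ with error at most $\eps$. If the estimate is at most $3\eps$, then $\varphi(q)\le4\eps$. Otherwise $\varphi(q)\ge2\eps$, so $\varphi(q)-\eps\ge\varphi(q)/2$ and (\ref{cert}) follows.

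\section{Proof of Lemma \ref{lem:test}}\label{app:test}
Assume that the run does not end successfully, so that (\ref{cert}) holds at every call of Lemma \ref{lem:min}.

\emph{Step 1: properties of a probe.}
A probe makes at most $Nr+1$ passes. In each of them $\|g\|\le s$ and $s\ge\eta$.

Write $g_j(c)=\tilde\zeta^\T\tilde c$ with $\tilde\zeta=\col\{-\zeta_j^\T\bar x_j,\zeta_j\}$. Then $\tilde\zeta^\T S_j(w_j)\tilde\zeta\le\|g_j\|^2+2\eta^2\le3s^2$, and the Cauchy--Schwarz inequality gives $g_j(c)^2\le3s^2\omega_j(c)$. If $B^2=3\Lambda(d+1)$, the deletion step ensures $3\omega_j(c)\le B^2$. If $B^2=3/\eps$, the same follows from $\omega_j(c)\le2/\eta^2$. So for every surviving candidate,
\begin{equation}\label{sup}
|g_j(c)|\le Bs .
\end{equation}

Suppose the probe at $v$ is deep and $c$ is good. By (\ref{aff}), $0\ge\psi(c)=\psi[v]-\langle g,v\rangle+g(c)$, whence
\begin{equation}\label{deep}
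\hat g(c)\le\|v\|-\theta .
\end{equation}
For $v=0$, (\ref{sup}) and (\ref{deep}) show that $\hat g$ is a test.

In a pass that is not deep, (\ref{cert}) gives
\begin{equation}\label{shallow}
\eps\le\psi[v]<\theta s,\quad \varphi(q)<2\theta s,\quad \|P_Ug\|<s/K .
\end{equation}
Since $\theta\sigma_0<2\theta B\eps\le\eps$, the first probe cannot be low.

A stored triple has $s\ge2\sigma$ and $\|g_i\|>s/(2\sqrt N)$. All blocks stored before it lie in $U$. By (\ref{shallow}), the vectors of a corner therefore satisfy
\begin{equation}\label{orth}
\frac1{4N}\le\|p^k\|^2\le1,\qquad |\langle p^k,p^{k'}\rangle|\le\frac1K\quad(k\ne k').
\end{equation}

\emph{Step 2: cost and location.}
Stored values of $s$ lie in $[2\eps,2\sqrt N)$. From one corner to the next, $s_0$ grows by a factor of at least $8$. So there are at most $J$ corners and at most $1+2JrT$ probes, which cost $\tO(1)$ bits in all.

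The first corner is at $0$, and always $\|y\|\le2N$. Every point used while treating a corner at $v^0$, including those of Step 3, lies within
$3\rho+\delta(1+2N)\le K^2\rho$
of $v^0$. Thus all points used have norm at most $JK^2\rho=\Delta\le1$. This justifies the calls to Lemma \ref{lem:min}.

\emph{Step 3: the loop over $k$ is not exhausted.}
Suppose that, for a corner at $v^0$, every $k\in[r]$ ends with two low probes. By (\ref{shallow}), there are $y^k$ with $y^k_i=0$ and points $q^{k,\pm}$ such that
\[
\|q^{k,\pm}-q^0\mp\delta(p^k+y^k)\|\le\rho,\qquad \varphi(q^{k,\pm})<8\theta s_0 .
\]
For $t\in\R^r$ with $\|t\|_1=1$, put
\[
q(t)=\sum_{k=1}^r\big([t_k]_+q^{k,+}+[-t_k]_+q^{k,-}\big).
\]
This map is continuous, and $\varphi(q(t))<8\theta s_0$ by convexity.

Since $r=2n+1$, Lemma \ref{lem:known}-i) gives $t$ such that both $h_i$ and $\sum_{j\ne i}h_j$ take equal values at $x(q(t))$ and $x(q(-t))$. Replacing $t$ by $-t$ if necessary, we may assume $t_k\ge1/r$ for some $k$. Write $q^\pm=q(\pm t)$.

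The four points $(q^\pm_i,q^\pm_{-i})$, with independent signs, all have the same aggregate. On these points $\varphi$ is therefore a function of block $i$ plus a function of the other blocks. So its four values add up to $2\varphi(q^+)+2\varphi(q^-)$. For $u^\pm=(q_i^\pm,\frac12(q^+_{-i}+q^-_{-i}))$, convexity now yields
\begin{equation}\label{upper}
\varphi(u^+)+\varphi(u^-)\le\varphi(q^+)+\varphi(q^-)<16\theta s_0 .
\end{equation}

On the other hand, the vectors $y^{k'}$ cancel in $u^\pm$. With $p=\sum_{k'=1}^rt_{k'}p^{k'}$, and since $\|q^0-v^0\|\le\rho$,
\[
\|u^\pm-v^0\mp\delta p\|\le3\rho .
\]
By (\ref{orth}), $\langle p^k,p\rangle\ge\frac1{4Nr}-\frac1K=\frac3K$ and $|\langle p^0,p\rangle|\le\frac1K$. The cuts of the corner are positive at $v^0$, and $\delta=4K\rho$. Hence
\begin{align*}
\varphi(u^+)&\ge\psi^k[u^+]\ge s_k(3\delta/K-3\rho)\ge9\rho s_0,\\
\varphi(u^-)&\ge\psi^0[u^-]\ge-s_0(\delta/K+3\rho)=-7\rho s_0 .
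\end{align*}
The sum is at least $2K\theta s_0$, which contradicts (\ref{upper}).

\emph{Step 4: the functions (\ref{quad}) form a test.}
By Steps 2 and 3, unless the first probe is deep, all $T$ passes are completed for some corner and some $k$. Let $y^{(l)}$ be the value of $y$ at the start of pass $l$, and put $D^l=\hat g^{l,+}-\hat g^{l,-}$, so that $\|D^l\|\le2$.

A deep probe at $v$ in this pass has $s\ge4s_0$ and $\psi[v]\ge\theta s$, while
\[
\psi[q^0]\le\varphi(q^0)<2\theta s_0\le\theta s/2 .
\]
Thus $\langle\hat g,v-q^0\rangle\ge\theta/2$. At least one of the two probes is deep, so
\begin{equation}\label{margin}
\langle D^l,p^k+y^{(l)}\rangle\ge\theta/(2\delta)=\tau .
\end{equation}

The update of $y$ is online gradient descent \cite{zinkevich} with step $\tau/8$. Take any $y'$ with $y'_i=0$ and $\|y'\|\le2\sqrt N$. Telescoping $\|y^{(l)}-y'\|^2$ gives
\[
\sum_{l=1}^T\langle D^l,y^{(l)}-y'\rangle\le\frac{16N}\tau+\frac{\tau T}4=\frac{\tau T}2 .
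\]
With (\ref{margin}), this shows $\langle e,p^k+y'\rangle\ge\tau/4$. Minimizing over $y'$ gives
\begin{equation}\label{uni}
\|e_i\|\ge\tau/4+2\sqrt N\|e_{-i}\| .
\end{equation}

By (\ref{sup}), $|e_j|\le B$ for all $j$. Hence, pointwise,
\[
|\chi_j|\le|\mu_j|+|e_j|=\max\{|\bar g^+_j|,|\bar g^-_j|\}\le B ,
\]
and $\sum_j\E_j\chi_j^2\le\|\bar g^+\|^2+\|\bar g^-\|^2\le2$.

Let $c$ be good. By (\ref{deep}) and Step 2, $\bar g^\pm(c)\le\Delta$, that is, $\mu(c)+|e(c)|\le\Delta$. Using $|e(c)|\le NB$, the inequality $(a+a')^2\ge a^2/2-a'^2$ and the Cauchy--Schwarz inequality, we obtain
\[
|e(c)|\ge\frac{e(c)^2}{NB}\ge\frac{e_i(c_i)^2}{2NB}-\sum_{j\ne i}\frac{e_j(c_j)^2}B .
\]
Therefore $\sum_j\chi_j(c_j)\le\Delta$. Finally, each $\mu_j$ has mean zero, so (\ref{uni}) gives
\[
\sum_j\E_j\chi_j=\frac{\|e_i\|^2}{2NB}-\frac{\|e_{-i}\|^2}B\ge\frac{\|e_i\|^2}{4NB}\ge\frac{\tau^2}{64NB}=2\Delta .
\]
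Since $\Delta\ge\theta$, (\ref{test}) holds.

\section{Proof of Lemma \ref{lem:core}}\label{app:core}
Let $c^*$ be a good tuple. As long as it survives, define
\[
\Phi=\sum_i\big(Q_i(c_i^*)-V_i\big).
\]
The eigenvalues of $S_i(w)$ lie in $[\eps^2,3]$. Hence $\Phi\le N(\ln M+\ln3)$ at the start. Deleting another candidate cannot decrease $V_i$, and so cannot increase $\Phi$.

The minimizer $w_i$ in (\ref{V}) has full support, and the objective is the negative entropy plus a convex function. Its value at any $w$ is thus at least $V_i+\sum_cw(c)\ln(w(c)/w_i(c))$. Adding $\frac\theta4\chi_i$ to $Q_i$ therefore increases $V_i$ by at least
\[
-\ln\E_i\exp\Big(-\frac\theta4\chi_i\Big)\ge\frac\theta4\E_i\chi_i-\frac{\theta^2}{16}\E_i\chi_i^2 ,
\]
where we used $\exp(-a)\le1-a+a^2$ for $|a|\le1$. By (\ref{test}), each update decreases $\Phi$ by at least $\theta^2/4-\theta^2/8=\theta^2/8$.

The optimality condition in (\ref{V}) says that $Q_i(c)+\ln w_i(c)-\omega_i(c)/(d+1)$ does not depend on $c$. Averaging it under $w_i$ gives
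\begin{align*}
Q_i(c)-V_i&=-\ln w_i(c)+\frac{\omega_i(c)-\E_i\omega_i+\ln\det S_i(w_i)}{d+1}\\
&\ge\frac{\omega_i(c)}{d+1}-1-2\ln(1/\eps).
\end{align*}
Consequently, after $k$ updates and any number of deletions of other candidates,
\[
\sum_i\frac{\omega_i(c_i^*)}{d+1}+\frac{k\theta^2}8\le\Lambda .
\]
By induction, no $c_i^*$ is ever deleted, and at most $8\Lambda/\theta^2$ updates occur. So the run ends successfully, with a point of $\cB(2)$ of value at most $\ell+4\eps$. Whether or not a good tuple exists, a run costs $\tO(\min\{d,1/\eps\})$ bits by (\ref{theta}) and Lemma \ref{lem:test}.

It remains to choose the level. Let $F^\circ$ be the minimum of $F$ over the original candidate tuples. Let $\ell_+$ be a public estimate of $F(0)$ with error at most $\eps$, and let $\ell_-=\ell_+-\sqrt N\le F^\circ$. Run Algorithm \ref{alg:main} at the midpoint of $[\ell_-,\ell_+]$. Move $\ell_+$ to the midpoint after a success, and move $\ell_-$ there after a failure.

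At all times $\ell_-\le F^\circ$, and the agents hold a point of $\cB(2)$ of value at most $\ell_++4\eps$. After $\tO(1)$ runs, $\ell_+-\ell_-\le\eps$. By Lemma \ref{lem:cand}, the point then has value at most $F^\circ+5\eps\le\min_{\cB(1)}F+6\eps$.

\begin{thebibliography}{99}
\bibitem{xu} Y.~Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
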